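\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W_1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{From Local to Global Convergence for the Log-Determinant Lagrangian in DAG Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a directed acyclic graph (DAG) from a linear structural equation model with equal noise variances. Rey, Navarro, Segarra, and Mateos proposed an augmented Lagrangian built from least squares and $-\log\det(I-W)$. Given non-negative weights and infinitely many samples, they proved that the true DAG is its unique global minimizer and its only acyclic Karush--Kuhn--Tucker (KKT) point, and that projected gradient descent converges locally. We keep their Lagrangian and replace non-negativity by the constraints $W_{ii}\le0$. Every KKT point with spectral radius below one is then a global minimizer. This holds in every dimension, for weights of either sign, and for every positive definite covariance matrix, including the sample covariance. With one reflected trial step per iteration, projected gradient descent reaches the global minimum from every initialization. The population method of multipliers converges to the true DAG from every positive multiplier, and we give a finite-sample error bound. The change of constraints is needed: on the non-negative orthant, spurious strict local minima already occur with three nodes. For non-negative DAGs, we also prove that the original iteration converges linearly in an explicit neighborhood.
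\end{abstract}

\begin{IEEEkeywords}
DAG learning, causal discovery, landscape analysis, method of multipliers, global convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{irected} acyclic graphs (DAGs) describe which variables of a system act directly on which others. When only observations are available, the graph is commonly estimated by fitting a structural equation model (SEM). For linear SEMs with equal noise variances, the DAG is identifiable \cite{peters} and minimizes the population least-squares (LS) score among all DAGs \cite{loh}. Continuous methods search for it by gradient steps on a non-convex function of the adjacency matrix. This paper asks when those steps find it.

\noindent\textbf{Related work and open issues.}
NOTEARS \cite{notears} and DAGMA \cite{dagma} measure cyclicity through the squared edge weights, which makes their Karush--Kuhn--Tucker (KKT) conditions degenerate \cite{wei}. Global convergence of such a scheme was proved for two nodes in \cite{deng}. GOLEM \cite{golem} uses the likelihood term $-\log|\det(I-W)|$ for signed weights, together with sparsity and acyclicity penalties. Statistical guarantees for penalized scores \cite{aragam,denglee} concern the estimators that these scores define.

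The closest work is NOMAD, by Rey, Navarro, Segarra, and Mateos \cite{nomad}. For non-negative weights they use $-\log\det(I-W)$ itself as the acyclicity function. They show that the true DAG uniquely minimizes the population augmented Lagrangian and attracts nearby projected gradient iterates. Their analysis leaves open cyclic KKT points, distant initializations, the multiplier updates, convergence rates, and finite samples. A later version without the quadratic penalty has the same local, population-level guarantee \cite{stream}, and a noise-adaptive version lists recovery guarantees as future work \cite{noco}.

Order-based algorithms recover equal-variance DAGs in polynomial time, with optimal sample complexity in suitable regimes \cite{ghoshal,gao}. They do not describe the landscape that gradient methods encounter, which is our subject.

\noindent\textbf{Proposed approach and contributions.}
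We minimize the Lagrangian of \cite{nomad} over a different set. Off-diagonal weights are free, and diagonal weights must be non-positive. The sign of the resulting multipliers turns the KKT system into a certificate of global optimality.
\begin{itemize}
\item On the non-negative orthant, spurious strict local minima exist for every choice of parameters covered by \cite{nomad} (Proposition~\ref{prop:spurious}).
\item On the new set, every KKT point with spectral radius below one is a global minimizer, whatever the positive definite covariance (Theorem~\ref{thm:kkt}). In the population regime this point is the true DAG, with no sign assumption on its weights (Theorem~\ref{thm:pop}).
\item Both loops of the method of multipliers (MoM) converge globally (Theorems~\ref{thm:inner} and~\ref{thm:outer}). The limit computed from finitely many samples is close to the true DAG (Theorem~\ref{thm:sample}).
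\item In the original non-negative setting, we give a global error bound, an explicit basin of attraction, and a linear rate (Theorem~\ref{thm:orthant}).
\end{itemize}

Several ingredients come from earlier work. Normalizing by the true model and passing to singular values is from \cite{nomad}. Peeling off terminal nodes follows \cite{ghoshal}. Certifying a stationary point by a positive semidefinite multiplier is standard in factorized semidefinite programming \cite{journee}; see \cite{rotation} for hidden convexity over rotations. Our treatment of inexact inner solves follows the proximal view of the MoM \cite{rock}.

\section{Fundamentals of Log-Determinant DAG Learning}

\subsection{Structural Equation Model and Problem Statement}
A matrix $W\in\mathbb R^{d\times d}$ has an edge $i\to j$ when $W_{ij}\ne0$. We write $M=I-W$, and likewise $M_0=I-W_0$, $M'=I-W'$, and so on. The spectral radius is $\rho(W)$, the largest absolute entry is $\|W\|_{\max}$, and $E_{ij}=e_ie_j^\top$.

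\begin{assumption}[Equal-variance SEM]\label{ass}
The observations obey $x=W_0^\top x+z$, where $W_0$ is a DAG with real weights and $\mathbb E[zz^\top]=\sigma^2I$ with $\sigma>0$.
\end{assumption}

The goal is to recover $W_0$, either from $\Sigma_x=\sigma^2M_0^{-\top}M_0^{-1}$ or from the sample covariance $\hat\Sigma_x=n^{-1}\sum_kx_kx_k^\top$ of $n$ independent observations. We let $\nu$ be the largest Euclidean norm of a row of $M_0$.

\subsection{The Augmented Lagrangian}
For a matrix $\Sigma\succ0$, a multiplier $\lambda>0$, and $c\ge0$, define
\begin{gather}
F(W)=\tfrac12\tr(M^\top\Sigma M),\qquad h(W)=-\log|\det M|,\nonumber\\
L_c(W,\lambda)=F(W)+\lambda h(W)+\tfrac c2h^2(W),\label{eq:L}
\end{gather}
with $L_c=+\infty$ when $M$ is singular. The gradient in $W$ is
\begin{equation}\label{eq:grad}
\nabla L_c(W,\lambda)=-\Sigma M+\mu M^{-\top},\quad \mu:=\lambda+ch(W).
\end{equation}
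A bar, as in $\bar F$ and $\bar L_c$, indicates $\Sigma=\Sigma_x$. We use no sparsity penalty.

NOMAD minimizes over $\cW=\{W\ge0:\rho(W)<1\}$ by projected gradient descent (PGD),
\begin{equation}\label{eq:nomad}
W_{(\ell+1)}=\big[W_{(\ell)}-\eta\nabla L_c(W_{(\ell)},\lambda)\big]_+ .
\end{equation}
On $\cW$ the determinant is positive, and
\begin{equation}\label{eq:series}
h(W)=\sum_{k\ge1}\tr(W^k)/k\ge0
\end{equation}
vanishes exactly at DAGs. For $W_0\ge0$, $\sigma^2=1$, $\lambda\ge1$, and $c>0$, Theorems 1--4 of \cite{nomad} state the following. The matrix $W_0$ is the unique global minimizer of $\bar L_c(\cdot,\lambda)$ over $\cW$, and the gradient vanishes at no other point. At $\lambda=1$, it is the only KKT point \emph{that is acyclic}. Finally, PGD on a compact subset of $\cW$ converges to $W_0$ from some neighborhood.

\section{DAG Structure Learning with Diagonal Constraints}

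\subsection{Choice of the Feasible Set}
The restrictions to acyclic KKT points and to nearby initializations cannot be removed on $\cW$.

\begin{proposition}\label{prop:spurious}
For every $\lambda\ge1$ and $c>0$, there is a non-negative DAG $W_0$ on at most three nodes such that, with $\sigma^2=1$, the function $\bar L_c(\cdot,\lambda)$ has a strict local minimizer $W\ne W_0$ over $\cW$. This $W$ has zero diagonal.
\end{proposition}

Thus forbidding self-loops does not help either. We use the following set instead.

\begin{definition}
The diagonally constrained domain is
\[
\cZ=\{W\in\mathbb R^{d\times d}: W_{ii}\le0\ \forall i,\ \det(I-W)\ne0\}.
\]
\end{definition}

It contains every signed DAG and every matrix in $\cW$ without self-loops. On $\cZ$, the function $h$ takes both signs and vanishes at some cyclic graphs. Acyclicity of the population solution will follow from optimality.

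By \eqref{eq:grad}, $W\in\cZ$ is a KKT point of $L_c(\cdot,\lambda)$ over $\cZ$ exactly when some diagonal matrix $D\succeq0$ satisfies
\begin{equation}\label{eq:kkt}
\Sigma M-\mu M^{-\top}=D,\qquad D_{ii}W_{ii}=0\quad\forall i.
\end{equation}

\subsection{Algorithmic Implementation via the Method of Multipliers}
Let $\Pi$ replace each positive diagonal entry of a matrix by zero. Define the PGD step and the reflection
\begin{align*}
\cT(W)&=\Pi\big(W-\eta\nabla L_c(W,\lambda)\big),\\
\cR(W)&=I-M(I-2uu^\top),
\end{align*}
where $u$ is any unit eigenvector for the smallest eigenvalue of the residual covariance $M^\top\Sigma M$. Since $I-2uu^\top$ is orthogonal, $\cR$ changes neither $F$ nor $h$. From $W^{(0)}\in\cZ$ and $\lambda^{(0)},c^{(0)}>0$, outer iteration $k$ proceeds as follows.

\noindent\textbf{Step 1.} With $(\lambda,c)=(\lambda^{(k)},c^{(k)})$ and $W_{(0)}=W^{(k)}$, iterate
\begin{equation}\label{eq:inner}
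W_{(\ell+1)}\in\operatorname*{arg\,min}_{V\in\{\cT(W_{(\ell)}),\,\cT(\cR(W_{(\ell)}))\}}L_c(V,\lambda).
\end{equation}
The output $W^{(k+1)}$ is an iterate whose value is within $\epsilon_k$ of the minimum over $\cZ$, or a limit point if $\epsilon_k=0$.

\noindent\textbf{Step 2.} Set $\lambda^{(k+1)}=\lambda^{(k)}+c^{(k)}h(W^{(k+1)})$.

\noindent\textbf{Step 3.} Choose any $c^{(k+1)}\ge c^{(k)}$. A constant penalty is allowed, as is the adaptive rule of \cite{nomad}.

The scheme differs from NOMAD in the projection and in the second candidate in \eqref{eq:inner}. An inner iteration still costs $O(d^3)$.

\section{Landscape and Convergence Analyses}
We first describe the landscape over $\cZ$, then derive convergence and statistical guarantees, and finally return to $\cW$. Proofs are deferred to the appendices.

\subsection{Landscape of the Augmented Lagrangian}
The first theorem needs no model for the data.

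\begin{theorem}[No spurious KKT points]\label{thm:kkt}
Let $\Sigma\succ0$, $\lambda>0$, and $c\ge0$. Let $W$ be a KKT point of $L_c(\cdot,\lambda)$ over $\cZ$.
\begin{enumerate}
\item[(i)] If $W$ has no real eigenvalue greater than one, in particular if $\rho(W)\le1$, then $W$ is a global minimizer over $\cZ$.
\item[(ii)] If $W$ is not a global minimizer, then $\cR(W)$ lies in $\cZ$, has the same value as $W$, and is not a KKT point. This holds for every admissible choice of $u$.
\end{enumerate}
\end{theorem}

Part (i) covers the whole spectral domain used in \cite{nomad}, and part (ii) gives a way out of spurious points beyond it. Such points exist. For $d=2$, $\Sigma=I$, and $(\lambda,c)=(1,0)$, the suboptimal matrix $\sqrt2(E_{12}+E_{21})$ satisfies \eqref{eq:kkt} with $D=2I$.

\begin{theorem}[Unique minimizer and KKT point]\label{thm:pop}
Under Assumption~\ref{ass}, for every $c\ge0$, the true DAG $W_0$ is the unique global minimizer of $\bar L_c(\cdot,\sigma^2)$ over $\cZ$. It is also the only KKT point with $\rho(W)<1$, whether acyclic or not.
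\end{theorem}

Compared with \cite[Thm.~3]{nomad}, which uses the same multiplier, this drops both the non-negativity of $W_0$ and the acyclicity of the KKT point. The value $\sigma^2$ need not be supplied to the algorithm, as Theorem~\ref{thm:outer} shows.

\subsection{Global Convergence of the Method of Multipliers}

\begin{theorem}[Inner iterations]\label{thm:inner}
Let $\Sigma\succ0$, $\lambda>0$, $c\ge0$, and $W_{(0)}\in\cZ$. There is $\bar\eta>0$ such that, for $0<\eta\le\bar\eta$, the iterates \eqref{eq:inner} stay in a compact subset of $\cZ$, their values decrease to $\min_{\cZ}L_c(\cdot,\lambda)$, and every limit point is a global minimizer. The same holds for plain PGD, $W_{(\ell+1)}=\cT(W_{(\ell)})$, whenever its iterates satisfy $\rho(W_{(\ell)})\le1$.
\end{theorem}

In particular, the iterates converge to $W_0$ from every initialization when $\Sigma=\Sigma_x$ and $\lambda=\sigma^2$. Also, Step 1 meets any tolerance $\epsilon_k>0$ in finitely many iterations.

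\begin{theorem}[Outer iterations]\label{thm:outer}
Under Assumption~\ref{ass}, run Steps 1--3 with $\Sigma=\Sigma_x$ from any $W^{(0)}\in\cZ$ and $\lambda^{(0)},c^{(0)}>0$, with stepsizes as in Theorem~\ref{thm:inner}.
\begin{enumerate}
\item[(i)] If $\sum_k\sqrt{2c^{(k)}\epsilon_k}<\min\{\lambda^{(0)},\sigma^2\}$, then all multipliers are positive and $W^{(k)}\to W_0$.
\item[(ii)] Suppose $\epsilon_k=0$ for all $k$, $\lambda^{(0)}<\sigma^2$, and $W_0\ne0$. Put $\kappa=\max_{i\ne j}[M_0^{-1}]_{ij}^2/(6[\Sigma_x]_{jj})>0$. Then
\[
0<\sigma^2-\lambda^{(k)}\le(1+c^{(0)}\kappa)^{-k}(\sigma^2-\lambda^{(0)}).
\]
Moreover, $\|W^{(k)}-W_0\|_{\max}\le5\nu\sqrt{t_k}$ whenever $k\ge1$ and $t_k:=\frac d2\log(\sigma^2/\lambda^{(k)})\le1$.
\end{enumerate}
\end{theorem}

In case (ii), the graph and the noise variance are both recovered at a geometric rate, even with a constant penalty.

\subsection{Finite-Sample Recovery}
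Theorems~\ref{thm:kkt} and~\ref{thm:inner} apply directly to $\hat\Sigma_x$. We can therefore bound the error of the point that the iterations reach.

\begin{theorem}[Finite samples]\label{thm:sample}
Let Assumption~\ref{ass} hold with $z\sim\mathcal N(0,\sigma^2I)$. Let $\gamma\ge1$ and $n\ge900d^2\gamma$. Take $\Sigma=\hat\Sigma_x$, $c=0$, and $\lambda=e^{-9\sqrt{\gamma/n}}(\det\hat\Sigma_x)^{1/d}$. With probability at least $1-4d^2e^{-\gamma}$, the minimizer $\hat W$ over $\cZ$ is unique, the iterates \eqref{eq:inner} converge to it from every initialization for sufficiently small stepsizes, and
\[
\|\hat W-W_0\|_{\max}\le16\,\nu\,(d^2\gamma/n)^{1/4}.
\]
\end{theorem}

The bound does not involve the condition number of $\Sigma_x$. If all true weights exceed twice the bound in magnitude, then thresholding $\hat W$ at the bound returns the true edge set.

\subsection{Linear Convergence for Non-Negative DAGs}
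Non-negativity remains useful near the solution. For a non-negative DAG $W_0\ne0$, let $\beta$ be the minimum of one and its smallest edge weight. Put $a=\|M_0^{-1}\|_2$, $b=\|M_0\|_2$, and
\begin{gather*}
r=\min\Big\{\frac\beta d,\frac{\beta^2}{72a^3}\Big\},\qquad m=\frac{\sigma^2\beta^2}{36a^2b^2},\\
R=a^2(\sigma^2+4\lambda+8cd).
\end{gather*}

\begin{theorem}[Error bound and rate over $\cW$]\label{thm:orthant}
Under Assumption~\ref{ass}, let $0\ne W_0\ge0$, $\lambda\ge\sigma^2$, and $c\ge0$.
\begin{enumerate}
\item[(i)] If $W\in\cW$ and $\bar L_c(W,\lambda)-\bar L_c(W_0,\lambda)\le\sigma^2g$ with $g\le1/(4d)$, then $\|W-W_0\|_{\max}\le8\nu(dg)^{1/4}$.
\item[(ii)] Every $W\ge0$ with $\|W-W_0\|_F\le r$ lies in $\cW$, and
\[
\langle\nabla\bar L_c(W,\lambda),W-W_0\rangle\ge m\|W-W_0\|_F^2 .
\]
\item[(iii)] If $W_{(0)}\ge0$, $\|W_{(0)}-W_0\|_F\le r/2$, and $0<\eta\le m/R^2$, then the population NOMAD iterates \eqref{eq:nomad} satisfy
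\[
\|W_{(\ell)}-W_0\|_F^2\le(1+\eta m)^{-\ell}\|W_{(0)}-W_0\|_F^2 .
\]
\end{enumerate}
\end{theorem}

This makes Theorems 1 and 4 of \cite{nomad} quantitative in their own setting, with constants polynomial in the problem parameters. It also combines with Theorem~\ref{thm:outer}. For all large $k$, the matrix $[W^{(k)}]_+$ is within $r/2$ of $W_0$, and from there \eqref{eq:nomad} solves the original problem over $\cW$ at a linear rate.

\section{Conclusions, Limitations, and Future Work}
The log-determinant Lagrangian has spurious local minima on the non-negative orthant. With a sign constraint on the diagonal alone, it can be minimized globally by gradient steps and reflections, for signed graphs and for empirical covariances.

These results have limits. Recovery assumes equal noise variances. The landscape theorem needs a nonsingular covariance and does not cover an $\ell_1$ penalty. We prove no rate for the inner iterations over $\cZ$, and hence no polynomial bound on the total running time. The sample size in Theorem~\ref{thm:sample} is quadratic in $d$ up to a logarithm, far above what order-based methods need for sparse graphs \cite{gao}. We report no experiments. Inner rates and a sparse, high-dimensional version are natural next questions.

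\appendices
\section{Proof of Theorem~\ref{thm:kkt}}\label{app:kkt}
For a nonsingular matrix $C$ with singular values $s_i$, define
\begin{equation}\label{eq:psi}
\Psi(C)=\tfrac12\|C\|_F^2-\tfrac d2-\log|\det C|=\sum_i\varphi(\log s_i),
\end{equation}
where $\varphi(y)=(e^{2y}-1)/2-y$. The function $\varphi$ is strictly convex with minimum $\varphi(0)=0$. So $\Psi(C)\ge0$, with equality exactly when $C$ is orthogonal.

Let $W$ satisfy \eqref{eq:kkt}. Multiplying by $M^\top$ shows that $M^\top D$ is symmetric, so
\begin{equation}\label{eq:K}
K:=M^\top\Sigma M-\mu I=M^\top D=DM .
\end{equation}
Let $P=\{i:D_{ii}>0\}$. The rows of $K$ outside $P$ vanish, and by symmetry so do the columns. Hence
\begin{equation}\label{eq:block}
M_{ij}=0\quad\text{for }i\in P,\ j\notin P.
\end{equation}
We show that $W$ is a global minimizer if and only if $K\succeq0$.

\noindent\textbf{The multiplier $\mu$ is positive.}
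Suppose $\mu\le0$. Then $K\succ0$ by \eqref{eq:K}, so every $D_{ii}>0$ and every $M_{ii}=1$. Hadamard's inequality gives $0<\det K\le\prod_iK_{ii}=\det D$, that is, $0<\det M\le1$. Thus $h(W)\ge0$ and $\mu\ge\lambda>0$, a contradiction.

\noindent\textbf{A certificate of optimality.}
For $W'\in\cZ$ put $C=M^{-1}M'$. Then $F(W')=\frac12\tr(C^\top(\mu I+K)C)$ and $h(W')-h(W)=-\log|\det C|$. Also $K(C-I)=D(W-W')$, whose trace is $-\tr(DW')$ by complementarity. Expanding around $C=I$ gives
\begin{multline}\label{eq:cert}
L_0(W',\mu)-L_0(W,\mu)=\mu\Psi(C)-\tr(DW')\\
+\tfrac12\tr\big((C-I)^\top K(C-I)\big).
\end{multline}
Moreover, since $\mu=\lambda+ch(W)$,
\begin{multline}\label{eq:aug}
L_c(W',\lambda)-L_c(W,\lambda)=L_0(W',\mu)-L_0(W,\mu)\\
+\tfrac c2\big(h(W')-h(W)\big)^2 .
\end{multline}
If $K\succeq0$, each term on the right of \eqref{eq:cert} is non-negative. Then $W$ minimizes both $L_0(\cdot,\mu)$ and $L_c(\cdot,\lambda)$ over $\cZ$.

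\noindent\textbf{Part (i).}
By \eqref{eq:block}, every eigenvalue of $M_{PP}$ is an eigenvalue of $M$. The matrix $M_{PP}=D_{PP}^{-1}K_{PP}$ is similar to the symmetric matrix $D_{PP}^{-1/2}K_{PP}D_{PP}^{-1/2}$, so these eigenvalues are real. By hypothesis and nonsingularity, the real eigenvalues of $M$ are positive. Thus $K_{PP}\succ0$ if $P$ is nonempty. As $K$ vanishes outside $P\times P$, we have $K\succeq0$.

\noindent\textbf{Part (ii).}
Suppose $K\not\succeq0$. By \eqref{eq:K}, the vector $u$ in the definition of $\cR$ satisfies $Ku=-\zeta u$ with $\zeta>0$. Since $K=DM$, this reads $u_i=-D_{ii}(Mu)_i/\zeta$. For $t\ge1$, the nonsingular matrix $M_t=M(I-(1+t)uu^\top)$ therefore has diagonal entries
\[
[M_t]_{ii}=M_{ii}+(1+t)D_{ii}(Mu)_i^2/\zeta\ge1 .
\]
So $W_t=I-M_t$ is a feasible ray that starts from $\cR(W)$ at $t=1$. Along it,
\begin{align*}
F(W_t)&=F(W)+\tfrac12(t^2-1)(\mu-\zeta),\\
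h(W_t)&=h(W)-\log t .
\end{align*}
The derivative of $L_c(W_t,\lambda)$ at $t=1$ is $(\mu-\zeta)-\mu<0$. Hence $\cR(W)$ is not a KKT point, and $W$ is not a global minimizer. \hfill$\square$

\section{Proof of Theorem~\ref{thm:pop}}
From now on, label the nodes so that $M_0$ is upper triangular with unit diagonal. With $C=M_0^{-1}M$ we have $\bar F(W)=\frac{\sigma^2}2\|C\|_F^2$ and $\det C=\det M$. Therefore
\begin{equation}\label{eq:pop}
\bar F(W)+\sigma^2h(W)-\bar F(W_0)=\sigma^2\Psi(M_0^{-1}M)\ge0 .
\end{equation}
Since $h(W_0)=0$, the matrix $W_0$ is a global minimizer, and every global minimizer has $M=M_0Q$ with $Q$ orthogonal.

Suppose that row $j$ of $Q$ equals $e_j^\top$ for all $j>i$, which is vacuous for $i=d$. Then
\[
1\le M_{ii}=Q_{ii}+\sum_{j>i}[M_0]_{ij}Q_{ji}=Q_{ii},
\]
so row $i$, a unit vector, equals $e_i^\top$. Backward induction gives $Q=I$. The statement on KKT points follows from Theorem~\ref{thm:kkt}(i) and $\rho(W_0)=0$. \hfill$\square$

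\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
Write $L=L_c(\cdot,\lambda)$ and $\mathcal S=\{W\in\mathbb R^{d\times d}:L(W)\le L(W_{(0)})\}$. If $s_i$ are the singular values of $M$, then
\[
L(W)\ge\sum_i\Big(\frac{s_i^2}{2\|\Sigma^{-1}\|_2}-\lambda\log s_i\Big).
\]
Each summand is bounded below and diverges as $s_i\to0$ or $s_i\to\infty$. Hence $\mathcal S$ is compact, and on it all $s_i\ge\underline s$ for some $\underline s>0$. The set $\mathcal S\cap\cZ$ is compact as well.

Let $B_1\ge1$ bound $\|\nabla L\|_F$ on $\mathcal S$. Let $B_2\ge1$ bound the Hessian norm within distance $\underline s/2$ of $\mathcal S$. Take $\bar\eta=\min\{1/B_2,\underline s/(2B_1)\}$. The map $\Pi$ is the projection onto a convex set. So for $W\in\mathcal S\cap\cZ$, the step $\cT(W)-W$ has length at most $\underline s/2$, and its inner product with $\nabla L(W)$ is at most $-\|\cT(W)-W\|_F^2/\eta$. Taylor's theorem gives
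\begin{equation}\label{eq:descent}
L(\cT(W))\le L(W)-\tfrac1{2\eta}\|\cT(W)-W\|_F^2 .
\end{equation}
The fixed points of $\cT$ are the KKT points, so the decrease is strict at all other points. The iterates thus stay in $\mathcal S\cap\cZ$, and their values decrease to a limit $L^*$.

Let $W^*$ be a limit point, so that $L(W^*)=L^*$. Pass to a subsequence that converges to $W^*$ and along which the vectors $u$ converge too. Their limit is an admissible vector for $W^*$, which we use to define $\cR(W^*)\in\mathcal S$. Both candidates in \eqref{eq:inner} have value at least $L^*$. The map $\cT$ is continuous on $\mathcal S$, and $L$ is continuous with values in $\mathbb R\cup\{+\infty\}$. Hence
\[
L(\cT(W^*))\ge L^*,\qquad L(\cT(\cR(W^*)))\ge L^* .
\]
By \eqref{eq:descent}, the first inequality makes $W^*$ a KKT point. If it were not a global minimizer, Theorem~\ref{thm:kkt}(ii) and \eqref{eq:descent} would contradict the second. For plain PGD, use the first inequality and Theorem~\ref{thm:kkt}(i). \hfill$\square$

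\section{Proof of Theorem~\ref{thm:outer}}
We begin with two lemmas that are also used for Theorems~\ref{thm:sample} and~\ref{thm:orthant}. In both, $M_*=I-W_*$ is upper triangular with unit diagonal and largest row norm $\nu_*$. An empty determinant equals one. The classical matrix inequalities we invoke are in \cite{horn}.

\begin{lemma}\label{lem:minor}
Suppose $0<\det M\le\det M_{JJ}$ for every $J=\{k,\dots,d\}$, including $J=\emptyset$. If the singular values $s_i$ of $C=M_*^{-1}M$ satisfy $\sum_i\max\{0,-\log s_i\}\le t\le1$, then $\|W-W_*\|_{\max}\le5\nu_*\sqrt t$.
\end{lemma}

\begin{proof}
Factor $C=UQ$, with $Q$ orthogonal and $U$ upper triangular with positive diagonal. Triangularity gives $\det M_{JJ}=\det Q_{JJ}\prod_{i\in J}U_{ii}$. Since $\det M>0$, also $\det M=\prod_iU_{ii}$. Therefore
\[
\det Q_{JJ}\ge\prod_{i\notin J}U_{ii}\ge e^{-t}.
\]
The last step is Weyl's inequality: a product of $j$ eigenvalue moduli of $U$ is at least the product of its $j$ smallest singular values.

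Fix $k$ and let $B=Q_{JJ}$. Its singular values $s$ are at most one, so both $s$ and $(\det B)/s$ lie in $[\det B,1]$. The singular value decomposition then gives $\|\adj B-B^\top\|_2\le1-\det B$. The first diagonal entry of $\adj B$ is the minor of $Q$ on $\{k+1,\dots,d\}$, which is at least $e^{-t}$. Hence $Q_{kk}\ge2e^{-t}-1\ge1-2t$, and $\|(Q-I)e_k\|_2^2=2-2Q_{kk}\le4t$.

Since $\det C\le1$, the positive values among the $\log s_i$ also sum to at most $t$. By convexity, $\varphi$ is superadditive on each half-line. So $\Psi(C)\le\varphi(t)+\varphi(-t)=2\sinh^2t$. On the other hand,
\[
\Psi(C)=\Psi(U)=\tfrac12\|U-I\|_F^2+\sum_i(U_{ii}-1-\log U_{ii}),
\]
which yields $\|U-I\|_F\le2\sinh t\le3\sqrt t$. Every column of $C-I=(U-I)Q+(Q-I)$ thus has norm at most $5\sqrt t$. Apply the Cauchy--Schwarz inequality to $W_*-W=M_*(C-I)$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\Sigma=M_*^{-\top}\Omega M_*^{-1}$ with $\Omega=\diag(\omega_1,\dots,\omega_d)\succ0$. Let $W$ minimize $L_c(\cdot,\lambda)$ over $\cZ$, and suppose $\mu=\lambda+ch(W)<\min_i\omega_i$. Then $W$ is the only minimizer. If also $\frac d2\log(\max_i\omega_i/\mu)\le t\le1$, then $\|W-W_*\|_{\max}\le5\nu_*\sqrt t$.
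\end{lemma}

\begin{proof}
Use $D$, $K\succeq0$, and $P$ from Appendix~\ref{app:kkt}. Suppose the complement $N$ of $P$ is nonempty. By \eqref{eq:K} and \eqref{eq:block}, $M_{NN}^\top\Sigma_{NN}M_{NN}=\mu I$, so $M_{NN}M_{NN}^\top=\mu(\Sigma_{NN})^{-1}$. Let $j=\max N$. The reciprocal of $[(\Sigma_{NN})^{-1}]_{jj}$ is the residual variance of variable $j$ regressed on $N\setminus\{j\}$. It is at least $\omega_j$, the residual variance on all of $\{1,\dots,j-1\}$. This gives $1\le M_{jj}^2\le\mu/\omega_j<1$, a contradiction.

Thus $D\succ0$, every $M_{ii}=1$, and $K=DM\succ0$. Uniqueness follows from \eqref{eq:cert} and \eqref{eq:aug}. The Hadamard--Fischer inequality $\det K\le\det K_{JJ}\prod_{i\notin J}K_{ii}$, divided by $\det D$, gives $0<\det M\le\det M_{JJ}$. Finally, $C=M_*^{-1}M$ satisfies $C^\top\Omega C=\mu I+K\succeq\mu I$, so its singular values are at least $(\mu/\max_i\omega_i)^{1/2}$. Lemma~\ref{lem:minor} applies.
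\end{proof}

We now prove the theorem, writing $\lambda_k,c_k$ for $\lambda^{(k)},c^{(k)}$ and $\xi_k=\sqrt{2c_k\epsilon_k}$.

\noindent\textbf{Part (i).}
Suppose $\lambda_k>0$. Let $V_k$ minimize $\bar L_{c_k}(\cdot,\lambda_k)$ over $\cZ$, and put $\mu_k=\lambda_k+c_kh(V_k)$. By Appendix~\ref{app:kkt}, $V_k$ also minimizes $\bar L_0(\cdot,\mu_k)$, and \eqref{eq:aug} gives $|\lambda_{k+1}-\mu_k|\le\xi_k$. From \eqref{eq:pop},
\begin{equation}\label{eq:between}
(\sigma^2-\mu_k)h(V_k)\ge\bar F(W_0)-\min_{\cZ}\bar L_0(\cdot,\mu_k)\ge0 .
\end{equation}
As $h(V_k)=(\mu_k-\lambda_k)/c_k$, the number $\mu_k$ lies between $\lambda_k$ and $\sigma^2$. Consequently,
\begin{align*}
\min\{\lambda_{k+1},\sigma^2\}&\ge\min\{\lambda_k,\sigma^2\}-\xi_k,\\
|\lambda_{k+1}-\sigma^2|&\le|\lambda_k-\sigma^2|-|\mu_k-\lambda_k|+\xi_k .
\end{align*}
The first line keeps all multipliers positive, by induction. The second shows that they are bounded and that $\sum_k|\mu_k-\lambda_k|<\infty$. So $h(W^{(k+1)})=(\lambda_{k+1}-\lambda_k)/c_k\to0$, and also $\epsilon_k\to0$. Comparison with $W_0$ in Step 1 gives
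\begin{multline*}
\bar L_0(W^{(k+1)},\sigma^2)-\bar F(W_0)\\
\le\epsilon_k+|\sigma^2-\lambda_k|\,|h(W^{(k+1)})|\to0 .
\end{multline*}
Sublevel sets are compact by Appendix~\ref{app:inner}, so Theorem~\ref{thm:pop} yields $W^{(k)}\to W_0$.

\noindent\textbf{Part (ii).}
Now take $V_k=W^{(k+1)}$, so that $\mu_k=\lambda_{k+1}$. If $\lambda_k<\sigma^2$, then $\mu_k<\sigma^2$. Indeed, $\mu_k=\sigma^2$ would force $V_k=W_0$ by Theorem~\ref{thm:pop}, and then $\mu_k=\lambda_k$. Put $\tau=\sigma^2-\mu_k>0$.

Let $(i,j)$ attain the maximum defining $\kappa$, and let $\theta=[M_0^{-1}]_{ij}$. Since $[\Sigma_x]_{jj}\ge\sigma^2\theta^2$, we have $\sigma^2\le1/(6\kappa)$. Take $y=2\kappa\tau\le1/3$ and $W'=W_0+(y/\theta)E_{ji}$. Then $\det M'=1-y$, so $W'\in\cZ$ and $h(W')\le y+y^2$. Direct expansion gives $\bar F(W')=\bar F(W_0)-\sigma^2y+y^2/(12\kappa)$. Therefore
\[
\bar L_0(W',\mu_k)-\bar F(W_0)\le-\tau y+\frac{y^2}{4\kappa}=-\kappa\tau^2 .
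\]
By \eqref{eq:between}, $h(V_k)\ge\kappa\tau$. Hence $\sigma^2-\lambda_k=\tau+c_kh(V_k)\ge(1+c_0\kappa)\tau$, which is the claimed contraction. The bound on $W^{(k)}$ is Lemma~\ref{lem:small} with $M_*=M_0$ and $\Omega=\sigma^2I$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sample}}
Almost surely $\hat\Sigma_x\succ0$. Factor it as in Lemma~\ref{lem:small}. Column $j$ of $W_*$ then holds the LS coefficients of variable $j$ on variables $1,\dots,j-1$, and $\omega_j$ is the mean squared residual. Standard Gaussian regression theory gives
\[
\frac{n\omega_j}{\sigma^2}\sim\chi^2_{n-j+1},\qquad
\frac{n[\Sigma_x^{-1}]_{ii}}{[\hat\Sigma_x^{-1}]_{ii}}\sim\chi^2_{n-d+1}.
\]
By \cite[Lemma 1]{laurent}, $|\chi^2_k-k|\le2\sqrt{k\gamma}+2\gamma$ with probability at least $1-2e^{-\gamma}$. Thus, with probability at least $1-4de^{-\gamma}$, each of these $2d$ variables divided by $n$ differs from one by at most
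\[
d/n+2\sqrt{\gamma/n}+2\gamma/n\le2.1\sqrt{\gamma/n}.
\]
Each such ratio therefore lies in $[e^{-\delta},e^\delta]$, where $\delta=3\sqrt{\gamma/n}\le0.1$.

Since $\det\hat\Sigma_x=\prod_j\omega_j$, it follows that $\lambda<\min_j\omega_j$ and $\max_j\omega_j/\lambda\le e^{5\delta}$. Also $\sigma^2[\hat\Sigma_x^{-1}]_{ii}\le e^\delta\nu^2$. Together with $\hat\Sigma_x^{-1}=M_*\Omega^{-1}M_*^\top$, this gives $\nu_*\le e^\delta\nu$. Apply Lemma~\ref{lem:small} with $t=5d\delta/2\le1/4$. The minimizer is unique, so Theorem~\ref{thm:inner} gives convergence to it, and
\[
\|\hat W-W_*\|_{\max}\le15.2\,\nu\,(d^2\gamma/n)^{1/4}.
\]

For $i<j$, conditionally on the samples of variables $1,\dots,j-1$, the entry $[W_*-W_0]_{ij}$ is centered Gaussian. Its variance is $\sigma^2/n$ times the $(i,i)$ entry of the inverse of their sample covariance, hence at most $\sigma^2[\hat\Sigma_x^{-1}]_{ii}/n$. Outside an event of probability at most $d(d-1)e^{-\gamma}$, all these entries are within $\sqrt{2\gamma}$ conditional standard deviations of zero. Then
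\[
\|W_*-W_0\|_{\max}\le1.5\,\nu\sqrt{\gamma/n}\le0.3\,\nu\,(d^2\gamma/n)^{1/4}.
\]
Adding the two errors and the two failure probabilities completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:orthant}}
\noindent\textbf{Part (i).}
Deleting nodes removes non-negative terms from \eqref{eq:series}. So $0<\det M\le\det M_{JJ}$ for all $W\in\cW$ and all $J$. Since $h(W)\ge0$ and $\lambda\ge\sigma^2$, \eqref{eq:pop} gives $\Psi(M_0^{-1}M)\le g$.

For $y\ge0$, the inequality $e^{-2y}\ge(1-y)/(1+y)$ gives $\varphi(-y)\ge y^2/(1+y)$, and hence $y\le\varphi(-y)+\sqrt{\varphi(-y)}$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
\sum_i\max\{0,-\log s_i\}\le g+\sqrt{dg}\le2\sqrt{dg}\le1 .
\]
Lemma~\ref{lem:minor} with $M_*=M_0$ proves the claim.

\noindent\textbf{Part (ii).}
Put $\Delta=W-W_0$, $Y=M_0^{-1}\Delta$, and $S=Y+Y^\top$. Note that $a\ge1$ and $\|Y\|_2\le ar\le1/72$. Along the segment from $W_0$ to $W$, the matrix $M_0(I-tY)$ is nonsingular. The spectral radius of a non-negative matrix is an eigenvalue, so it cannot reach one on this segment. Thus $W\in\cW$.

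We first show that $S$ controls $Y$. Let $\mathcal E$ be the true edge set, so that $\Delta\ge0$ outside $\mathcal E$. For $(i,j)\in\mathcal E$, neither $j$ nor any descendant of $j$ is a parent of $i$. Hence $Y_{ji}=\sum_l[M_0^{-1}]_{jl}\Delta_{li}\ge0$. The identity $Y=W_0Y+\Delta$ then gives
\begin{equation}\label{eq:diag}
\tfrac12S_{ii}=Y_{ii}\ge\beta\sum_{j:(i,j)\in\mathcal E}Y_{ji}.
\end{equation}
Define $V_{ij}=|S_{ij}|+Y_{ji}$ on $\mathcal E$ and $V_{ij}=0$ elsewhere. By \eqref{eq:diag} and the symmetry of $S$,
\[
\|V\|_F^2\le\sum_{i\ne j}S_{ij}^2+\frac1{2\beta^2}\sum_iS_{ii}^2\le\frac{\|S\|_F^2}{\beta^2}.
\]
Let $N=[-Y]_+$. On $\mathcal E$ we have $N\le V$. Outside $\mathcal E$ we have $Y\ge W_0Y$, so $N\le W_0N$. Thus $M_0N\le V$ entrywise, and $0\le N\le M_0^{-1}V$ because $M_0^{-1}\ge0$. Since $|Y_{ij}|\le|S_{ij}|+N_{ij}+N_{ji}$,
\begin{equation}\label{eq:korn}
\|Y\|_F\le\|S\|_F+2a\|V\|_F\le(3a/\beta)\|S\|_F .
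\end{equation}
Differentiating \eqref{eq:pop} and using \eqref{eq:korn} gives
\begin{align*}
\sigma^{-2}\langle\nabla\bar L_0(W,\sigma^2),\Delta\rangle
&=\tfrac12\|S\|_F^2+\tr\big(Y^3(I-Y)^{-1}\big)\\
&\ge\Big(\frac{\beta^2}{18a^2}-2ar\Big)\|Y\|_F^2 .
\end{align*}
By the choice of $r$ and $\|\Delta\|_F\le b\|Y\|_F$, this is at least $\sigma^{-2}m\|\Delta\|_F^2$.

The rest of the gradient is $(\lambda-\sigma^2+ch(W))\nabla h(W)$, so it remains to show $\langle\nabla h(W),\Delta\rangle\ge0$. The series \eqref{eq:series} can be differentiated termwise, and it has one monomial for each closed walk. Such a walk takes $p\ge1$ steps outside $\mathcal E$ and at most $(d-1)p$ steps in $\mathcal E$. Outside $\mathcal E$ we have $\Delta_{ij}=W_{ij}$. On $\mathcal E$ we have $W_{ij}>0$ and $\Delta_{ij}/W_{ij}\ge-1/(d-1)$, because $r\le\beta/d$. The derivative of the monomial along $\Delta$ is therefore the monomial times a factor that is at least $p-(d-1)p/(d-1)=0$.

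\noindent\textbf{Part (iii).}
On the convex set described in (ii), $\|M^{-1}\|_2\le2a$. So $\|\nabla h\|_F\le2a\sqrt d$, the Hessian of $h$ has norm at most $4a^2$, and $0\le h\le2ar\sqrt d\le d$. As $\|\Sigma_x\|_2=\sigma^2a^2$, the gradient of $\bar L_c$ is $R$-Lipschitz there.

Let $W\ge0$ be within $r/2$ of $W_0$, and let $W^+$ be the next iterate. Put $p=\|W^+-W_0\|_F$ and $q=\|W^+-W\|_F$. By \eqref{eq:series} and \eqref{eq:pop}, $W_0$ minimizes $\bar L_c(\cdot,\lambda)$ over $\cW$, so it is a fixed point of \eqref{eq:nomad}. Since $\eta R\le1$, we get $p\le(1+\eta R)\|W-W_0\|_F\le r$. The projection inequality and (ii) at $W^+$ now give
\begin{align*}
p^2+q^2-\|W-W_0\|_F^2&\le-2\eta\langle\nabla\bar L_c(W,\lambda),W^+\!-W_0\rangle\\
&\le-2\eta mp^2+2\eta Rpq\\
&\le-\eta mp^2+q^2,
\end{align*}
where the last step uses $\eta R^2\le m$. Thus $(1+\eta m)p^2\le\|W-W_0\|_F^2$, and induction finishes the proof. \hfill$\square$

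\section{Proof of Proposition~\ref{prop:spurious}}
We use the second-order sufficient condition on the orthant. Let $G=\nabla\bar L_c(W,\lambda)$ satisfy $G\ge0$ and $G_{ij}W_{ij}=0$. Consider the directions $\Delta$ that vanish where $G_{ij}>0$ and are non-negative where $W_{ij}=0$. If the Hessian form is positive on all nonzero such directions, then $W$ is a strict local minimizer. Below, $w>0$ and $v=1+w^2$.

\noindent\textbf{Case $\lambda>1$.}
Take $d=2$, $W_0=wE_{12}$ with $v<\lambda$, and $W=(w/v)E_{21}$. Then $M^\top\Sigma_xM=\diag(1/v,v)$, so
\[
G=\big(I+(w/v)E_{12}\big)\diag(\lambda-1/v,\lambda-v).
\]
All entries are positive except $G_{21}=0$. Along $E_{21}$, the function $h$ vanishes and $\bar F$ has second derivative $v>0$. The condition holds.

\noindent\textbf{Case $\lambda=1$.}
Take $d=3$, $W_0=wE_{12}+E_{23}$, and
\[
W=(w/v)E_{21}+pE_{23}+qE_{32}.
\]
The residual at node 1 has variance $1/v$ and is uncorrelated with variables 2 and 3. The other residual variances are $v(1-q)^2+q^2$ and $v(1-p)^2+1$. Also $\mu=1-c\log(1-pq)$. Hence
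\begin{align*}
G_{23}&=v(p-1)+\mu q/(1-pq),\\
G_{32}&=v(q-1)+q+\mu p/(1-pq).
\end{align*}
Both vanish at $(v,p,q)=(1,1,0)$. There the Jacobian in $(p,q)$ is $\left[\begin{smallmatrix}1&1\\1&3+c\end{smallmatrix}\right]$ and the derivative in $v$ is $(0,-1)^\top$. For small $w$, the implicit function theorem gives a solution of $G_{23}=G_{32}=0$ with
\[
q=\frac{w^2}{2+c}+O(w^4),\qquad p=1-q+O(w^4).
\]
In particular, $p,q>0$ and $W\in\cW$.

The symmetric matrix $M^\top G=\mu I-M^\top\Sigma_xM$ has first column $(\mu-1/v)e_1$. Reading off its entries gives $Ge_1=(\mu-1/v)e_1$ and, for small $w$,
\begin{gather*}
G_{33}=\mu-1-v(1-p)^2=\frac{cw^2}{2+c}+O(w^4)>0,\\
G_{22}=qG_{33}/p>0,\quad G_{12}=(w/v)G_{22}>0,\quad G_{13}=0 .
\end{gather*}
So $W$ is a KKT point. The directions to be tested have zero diagonal, $\Delta_{12}=0$, and $\Delta_{13},\Delta_{31}\ge0$. This closed cone does not depend on $w$.

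At $w=0$ we have $W=W_0=E_{23}$. By \eqref{eq:pop}, the Hessian form there is $\frac12\|S\|_F^2+c(\tr Y)^2$, where $Y=(I+E_{23})\Delta$ and $S=Y+Y^\top$. On the cone,
\begin{gather*}
S_{13}=\Delta_{13}+\Delta_{31},\qquad S_{12}=\Delta_{21}+\Delta_{31},\\
S_{22}=2\Delta_{32},\qquad S_{23}=\Delta_{23}+\Delta_{32}.
\end{gather*}
Thus $S=0$ forces $\Delta=0$. The form is therefore bounded below by a positive constant on the unit vectors of the cone. By continuity it stays positive for small $w>0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{peters} J. Peters and P. B\"uhlmann, ``Identifiability of Gaussian structural equation models with equal error variances,'' \emph{Biometrika}, vol. 101, pp. 219--228, 2014.
\bibitem{loh} P.-L. Loh and P. B\"uhlmann, ``High-dimensional learning of linear causal networks via inverse covariance estimation,'' \emph{J. Mach. Learn. Res.}, vol. 15, pp. 3065--3105, 2014.
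\bibitem{notears} X. Zheng, B. Aragam, P. Ravikumar, and E. P. Xing, ``DAGs with NO TEARS: Continuous optimization for structure learning,'' in \emph{NeurIPS}, 2018.
\bibitem{dagma} K. Bello, B. Aragam, and P. Ravikumar, ``DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization,'' in \emph{NeurIPS}, 2022.
\bibitem{wei} D. Wei, T. Gao, and Y. Yu, ``DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks,'' in \emph{NeurIPS}, 2020.
\bibitem{deng} C. Deng, K. Bello, B. Aragam, and P. Ravikumar, ``Global optimality in bivariate gradient-based DAG learning,'' in \emph{NeurIPS}, 2023.
\bibitem{golem} I. Ng, A. Ghassami, and K. Zhang, ``On the role of sparsity and DAG constraints for learning linear DAGs,'' in \emph{NeurIPS}, 2020.
\bibitem{aragam} B. Aragam, A. A. Amini, and Q. Zhou, ``Globally optimal score-based learning of directed acyclic graphs in high-dimensions,'' in \emph{NeurIPS}, 2019.
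\bibitem{denglee} C. Deng, I. Lee, and B. Aragam, ``Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization,'' arXiv:2611.11667, 2026.
\bibitem{nomad} S. Rey, M. Navarro, S. Segarra, and G. Mateos, ``Exploiting non-negativity in DAG structure learning,'' arXiv:2605.19947, 2026.
\bibitem{stream} S. Rey, M. Navarro, G. Mateos, and S. Segarra, ``Non-negative DAG learning from streaming data,'' arXiv:2612.05287, 2026.
\bibitem{noco} M. Navarro, G. Mateos, and S. Rey, ``Nonnegative DAG learning via concomitant estimation,'' arXiv:2609.34595, 2026.
\bibitem{ghoshal} A. Ghoshal and J. Honorio, ``Learning linear structural equation models in polynomial time and sample complexity,'' in \emph{AISTATS}, 2018.
\bibitem{gao} M. Gao, W. M. Tai, and B. Aragam, ``Optimal estimation of Gaussian DAG models,'' in \emph{AISTATS}, 2022.
\bibitem{journee} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, ``Low-rank optimization on the cone of positive semidefinite matrices,'' \emph{SIAM J. Optim.}, vol. 20, pp. 2327--2351, 2010.
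\bibitem{rotation} A. Ramachandran, K. Shu, and A. L. Wang, ``Hidden convexity, optimization, and algorithms on rotation matrices,'' arXiv:2304.08596, 2023.
\bibitem{rock} R. T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol. 1, pp. 97--116, 1976.
\bibitem{horn} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., 2013, and \emph{Topics in Matrix Analysis}, 1991. Cambridge Univ. Press.
\bibitem{laurent} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol. 28, pp. 1302--1338, 2000.
\end{thebibliography}

\end{document}
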